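\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cost}{cost}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Wasserstein Certification in the Flow Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein robustness of an image classifier can be certified by passing from images to flows between neighbouring pixels. Wegel et al.\ \cite{wegel} showed that an $L_1$-certificate for flows is a Wasserstein certificate of the same radius, and that this reduction is complete once it is restricted to feasible flows. Their proof relies on the theorem that the Wasserstein distance is the value of a minimum cost flow problem. We prove both statements from the definitions. For the certification theorem, we write the required flow as a difference of distribution functions and check it by one subtraction and one count. No paths, minimisers or duality are involved. Completeness then takes a single exchange of mass between a coupling and a flow.
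\end{abstract}

\section{Introduction}

Small changes to an image can alter the decision of a neural network. Wong et al.\ \cite{wong} proposed to measure such changes in the Wasserstein metric, which charges for the distance over which pixel intensity is moved. Levine and Feizi \cite{levine} obtained smoothing certificates for this metric by representing images as flows. Building on their representation, Wegel et al.\ \cite[theorem 3]{wegel} proved that every $L_1$-certificate in the flow domain is a Wasserstein certificate. This is the central result of their paper. They also gave a fine-tuned version \cite[theorem 6]{wegel} and observed that it is complete.

The work in their proof is done by an imported identity: the distance between two images equals the least $L_1$-norm of a flow that turns one into the other. Levine and Feizi deduce this discrete form of Beckmann's problem \cite{beckmann} from an equivalence of linear programs due to Ling and Okada \cite{ling}. Other proofs use flow decomposition \cite{takano} or linear programming duality \cite{bassetti}. The simplest treatment we know is that of Skandalis and Valette \cite{skandalis}, see also Ostrovska and Ostrovskii \cite{ostrovska}. For one inequality they send mass along chosen shortest paths. For the other they remove intermediate stops from a transport plan, by perturbing the metric and passing to a limit.

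In this work, we prove the certification theorem by a direct calculation that does not need the identity (theorem \ref{thm:vanilla}). It combines two known ideas: the cumulative sums which describe flows in one dimension \cite[section 4]{levine}, and the intermediate image which Auricchio et al.\ \cite{auricchio} use to separate horizontal from vertical transport. The same calculation gives the fine-tuned version. We then prove completeness by working with a coupling and a flow at the same time (theorem \ref{thm:fine}). None of the cited results is used in the proofs.

\section{Preliminaries}

We keep the setting of \cite{wegel}. The pixels form the grid $\mathcal{X}=\{1,\dots,n\}\times\{1,\dots,m\}$, and the images form the set $P(\mathcal{X})\subset\mathbb{R}^{n\times m}$ of probability distributions on it. A classifier is an arbitrary map $F:\mathbb{R}^{n\times m}\to\{1,\dots,C\}$. A set around a given input is \textbf{certified} if it contains no adversarial example, i.e.\ if the classifier is constant on it.

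\subsection{1-Wasserstein Distance}

For images $\mu$ and $\nu$,
\[
W_1(\mu,\nu)=\inf\,\E\big(|U_1-V_1|+|U_2-V_2|\big),
\]
where the infimum runs over all pairs of random pixels $U=(U_1,U_2)$ and $V=(V_1,V_2)$ with laws $\mu$ and $\nu$. The joint law $\pi$ of such a pair is a \textbf{coupling}, and the expectation equals
\[
\cost(\pi)=\sum_{x,y\in\mathcal{X}}\pi(x,y)\norm{x-y}_1 .
\]
For $\varepsilon>0$ we write $B^{W_1}_\varepsilon(\mu)=\{\nu\in P(\mathcal{X})\mid W_1(\mu,\nu)<\varepsilon\}$.

\subsection{The Application Map}

A \textbf{flow} is a pair $\delta=(\delta^\rightarrow,\delta^\downarrow)\in\mathbb{R}^{n\times(m-1)}\times\mathbb{R}^{(n-1)\times m}$. Its entries are the signed masses sent from each pixel to its right and lower neighbour. Applying $\delta$ to $\mu$ gives $\Delta(\mu,\delta)=\mu+A\delta$, where $A$ is the linear map
\begin{equation}\label{eq:A}
(A\delta)_{i,j}=\big(\delta^\rightarrow_{i,j-1}-\delta^\rightarrow_{i,j}\big)+\big(\delta^\downarrow_{i-1,j}-\delta^\downarrow_{i,j}\big),
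\end{equation}
with the boundary convention $\delta^\rightarrow_{i,0}=\delta^\rightarrow_{i,m}=\delta^\downarrow_{0,j}=\delta^\downarrow_{n,j}=0$.

Let $R\in P(\mathcal{X})$ be any reference distribution. The classifier in the flow domain is $\tilde F(\delta)=F(R+A\delta)$. A \textbf{flow of $\mu$} is any $\delta^\mu$ with $R+A\delta^\mu=\mu$, and $B^{L_1}_\varepsilon(\delta^\mu)=\{\delta\mid\norm{\delta-\delta^\mu}_1<\varepsilon\}$. By linearity,
\begin{equation}\label{eq:shift}
\tilde F(\delta^\mu+\eta)=F(\mu+A\eta)\qquad\text{for every flow }\eta.
\end{equation}

\section{Certification}

We first treat the \textit{vanilla} method, which certifies a whole $L_1$-ball, and then the \textit{fine-tuned} method, which certifies only the flows that represent images.

\subsection{Vanilla Certification}

The following is theorem 3 of \cite{wegel}.

\begin{theorem}[Certification in the Flow Domain]\label{thm:vanilla}
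Let $F$ be any classifier, $\mu$ any image and $\delta^\mu$ any flow of $\mu$. If $B^{L_1}_\varepsilon(\delta^\mu)$ is certified for $\tilde F$, then $B^{W_1}_\varepsilon(\mu)$ is certified for $F$.
\end{theorem}

\begin{proof}
Given $\nu\in B^{W_1}_\varepsilon(\mu)$, take random pixels $U\sim\mu$ and $V\sim\nu$ with $\E\norm{U-V}_1<\varepsilon$. Define
\begin{equation}\label{eq:flow}
\begin{aligned}
\eta^\rightarrow_{i,j}&=\Pr(U_1=i,\ U_2\le j)-\Pr(U_1=i,\ V_2\le j),\\
\eta^\downarrow_{i,j}&=\Pr(U_1\le i,\ V_2=j)-\Pr(V_1\le i,\ V_2=j).
\end{aligned}
\end{equation}
The first line vanishes for $j\in\{0,m\}$ and the second for $i\in\{0,n\}$, as the boundary convention requires. If $\rho$ denotes the law of $(U_1,V_2)$, the two brackets in \eqref{eq:A} are $\rho_{i,j}-\mu_{i,j}$ and $\nu_{i,j}-\rho_{i,j}$. Hence $A\eta=\nu-\mu$.

The indicators $\one_{U_2\le j}$ and $\one_{V_2\le j}$ differ for exactly $|U_2-V_2|$ values of $j$, so
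\[
\norm{\eta^\rightarrow}_1\le\E\sum_{i,j}\one_{U_1=i}\,\big|\one_{U_2\le j}-\one_{V_2\le j}\big|=\E|U_2-V_2|.
\]
In the same way $\norm{\eta^\downarrow}_1\le\E|U_1-V_1|$. Thus $\norm{\eta}_1<\varepsilon$, and \eqref{eq:shift} gives
\[
F(\nu)=\tilde F(\delta^\mu+\eta)=\tilde F(\delta^\mu)=F(\mu).\qedhere
\]
\end{proof}

This finishes the proof of the main theorem. The next subsection covers the refinements made in \cite{wegel}.

\subsection{Fine-Tuned Certification}

\subsubsection{Feasibility}

The set of \textbf{feasible} flows is $\mathbb{F}=\{\delta\mid R+A\delta\ge0\}$. The proof above evaluates $\tilde F$ only on this set. To see that certifying the feasible part of the ball is also necessary, we have to turn a flow into a coupling.

For neighbouring pixels $y$ and $z$, let $\eta(y,z)=-\eta(z,y)$ be the net mass that a flow $\eta$ sends from $y$ to $z$. If $z$ lies to the right of $y$ or below it, this is the corresponding entry of $\eta$. Then \eqref{eq:A} reads
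\begin{equation}\label{eq:out}
(A\eta)_y=-\sum_{z\text{ neighbour of }y}\eta(y,z).
\end{equation}
In particular, the entries of $A\eta$ sum to zero.

The idea is to let a coupling do the first part of the transport and a flow the rest, and to leave as little as possible to the flow.

\begin{lemma}[Exchange]\label{lem:exchange}
If $\mu$ and $\nu=\mu+A\delta$ are images, then $W_1(\mu,\nu)\le\norm{\delta}_1$.
\end{lemma}

\begin{proof}
Put $r=\norm{\delta}_1$. Consider the pairs $(\pi,\eta)$ of a non-negative matrix and a flow such that
\begin{equation}\label{eq:pairs}
\pi\text{ has first marginal }\mu\text{ and second marginal }\nu-A\eta,
\qquad \cost(\pi)+\norm{\eta}_1\le r.
\end{equation}
They form a closed and bounded set containing $(\operatorname{diag}\mu,\delta)$. Choose a pair with minimal $\norm{\eta}_1$. It suffices to show $A\eta=0$, for then $\pi$ couples $\mu$ and $\nu$ at cost at most $r$.

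Otherwise $(A\eta)_y<0$ for some $y$, since the entries sum to zero. By \eqref{eq:out}, $\eta(y,z)>0$ for some neighbour $z$. Since $\nu_y-(A\eta)_y>0$, also $\pi(x,y)>0$ for some $x$. Let $t$ be the smaller of $\eta(y,z)$ and $\pi(x,y)$, and
\begin{equation}\label{eq:move}
\text{move mass $t$ from $\pi(x,y)$ to $\pi(x,z)$, and lower $\eta(y,z)$ by $t$.}
\end{equation}
The first marginal is unchanged. The second marginal and $\nu-A\eta$ both lose $t$ at $y$ and gain $t$ at $z$. The norm $\norm{\eta}_1$ falls by $t$, whilst $\cost(\pi)$ rises by at most $t\norm{y-z}_1=t$. So the new pair satisfies \eqref{eq:pairs}, contradicting minimality.
\end{proof}

\begin{theorem}[Complete Fine-Tuned Certification]\label{thm:fine}
In the setting of theorem \ref{thm:vanilla}, $B^{L_1}_\varepsilon(\delta^\mu)\cap\mathbb{F}$ is certified for $\tilde F$ if and only if $B^{W_1}_\varepsilon(\mu)$ is certified for $F$.
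\end{theorem}

\begin{proof}
The flows $\delta^\mu$ and $\delta^\mu+\eta$ in the proof of theorem \ref{thm:vanilla} represent $\mu$ and $\nu$. They are therefore feasible, and that proof gives the forward implication. Conversely, let $\delta^\mu+\eta\in\mathbb{F}$ with $\norm{\eta}_1<\varepsilon$. Then $\nu=\mu+A\eta$ is non-negative and sums to one, so $\nu\in B^{W_1}_\varepsilon(\mu)$ by lemma \ref{lem:exchange}. If this ball is certified, then $\tilde F(\delta^\mu+\eta)=F(\nu)=F(\mu)=\tilde F(\delta^\mu)$.
\end{proof}

The forward implication is theorem 6 of \cite{wegel}. As the equivalence holds for every $\varepsilon$, the optimal radii in the two domains agree, which is the completeness stated there.

\subsubsection{Reference Distribution}

Formula \eqref{eq:flow} also shows that a flow of $\mu$ exists for every reference $R$. Apply it to independent pixels $U\sim R$ and $V\sim\mu$. With $a_i$ the row sums of $R$ and $b_j$ the column sums of $\mu$, it becomes
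\[
(\delta^\mu)^\rightarrow_{i,j}=\sum_{l\le j}(R_{i,l}-a_ib_l),
\qquad
(\delta^\mu)^\downarrow_{i,j}=\sum_{k\le i}(a_kb_j-\mu_{k,j}).
\]
These running sums take $O(nm)$ operations and can replace the algorithm in \cite[appendix B]{wegel}.

\subsection{Overview}

Table \ref{tab:overview} compares our proofs with the original one, including the results it imports, and with the proof that can be assembled from Skandalis and Valette \cite{skandalis}.

\begin{table}[ht]
\centering
\begin{tabular}{l|l||c|c|c}
Statement & Ingredient & \cite{wegel,levine,ling} & via \cite{skandalis} & here\\
\hline
Certification & exact identity and a minimal flow & yes & no & no\\
 & paths, with cases for their orientation & yes & yes & no\\
\hline
Completeness & auxiliary problem with non-negative flows & yes & yes & no\\
 & perturbed metrics and a limit & no & yes & no
\end{tabular}
\caption{Ingredients of the three proofs.}
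\label{tab:overview}
\end{table}

For theorem \ref{thm:vanilla}, the flow itself is not new. It is the one obtained by sending each mass first along its row and then along its column, as in \cite{ling} and \cite[appendix B]{wegel}. The closed form \eqref{eq:flow} removes the need to construct those routes, orient them and sum along them. The routing argument \cite[section 3.1]{skandalis} is already short, so against that argument alone the saving is modest.

The saving is larger for the full equivalence in theorem \ref{thm:fine}. The route through \cite{skandalis} converts the flow into a non-negative plan on the edges (their lemma 3.2) and replaces it by a plan without intermediate stops (their theorem 1.1, which they credit to Bergman, with a short proof by Weaver). One then adds the mass that stays in place. Our step \eqref{eq:move} is a variant of the shortcut in their lemma 2.1. A shortcut need not strictly lower the total cost, which is why they perturb the metric. In \eqref{eq:pairs} the flow is kept apart from the coupling, so its norm always falls strictly, and the minimiser is already the coupling we want.

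The same step also proves the opposite inequality. Given a coupling $\pi_0$ of $\mu$ and $\nu$ with cost $r$, the set \eqref{eq:pairs} contains $(\pi_0,0)$, and we minimise $\cost(\pi)$ over it. If $\pi(x,y)>0$ with $x\ne y$, apply \eqref{eq:move} with $t=\pi(x,y)$ and a neighbour $z$ of $y$ that is closer to $x$. The cost falls by $t$ and $\norm{\eta}_1$ rises by at most $t$, a contradiction. So $\pi$ is diagonal, which means $A\eta=\nu-\mu$ with $\norm{\eta}_1\le r$. One set and one step thus yield the whole identity of Ling and Okada, and they do so on any finite connected graph with its path metric.

\section{Conclusion}

We have derived the certification theorem of Wegel et al.\ from the single formula \eqref{eq:flow}, for every classifier, reference distribution, representing flow and radius. The formula also gives the fine-tuned theorem and an explicit map from images to flows. Minimisation is needed only for completeness, where one exchange step suffices.

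\end{document}
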